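# A Mean-Age Threshold for Sequence-Based Control of Fully Actuated Super-Linear Plants with i.i.d. Delays and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully actuated plants with growth degree $b>1$, driven by additive noise that has a density, and controlled over a network with i.i.d. delays and dropouts. Let $\mu$ be the mean age of information at the actuator. If $(b-1)\mu<1$, then finite packets of tentative inputs keep the expected logarithm of the state bounded, without acknowledgments. If $(b-1)\mu>1$ and the Jacobian satisfies a non-degeneracy condition, then no strategy does so for all initial conditions. That condition holds for almost every polynomial plant, in any dimension. With the standard actuator buffer, $(b-1)\mu<1/2$ suffices, and no larger constant works for all plants and networks. We also find the thresholds for boundedness in probability and for Markov-modulated networks. Equality cases are not decided.

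## I. Introduction

In sequence-based control (SBC), each packet carries tentative inputs for several time steps, and a buffer at the actuator bridges delays and dropouts. Quevedo and Jurado [1] studied non-linear SBC without acknowledgments, allowing for unbounded runs of dropouts. Their Lyapunov hypotheses admit plants that grow faster than linearly, such as $x(k+1)=x(k)^3+u(k)$ with $V(x)=\log(1+|x|)$. Their analysis is noise-free, and for disturbances they point to the continuity arguments of [2]. This leaves a basic question: once there is noise, how much non-linearity can a given network support?

Existing limits concern other settings. For linear plants, stability conditions for SBC appear in [3], and the stability of optimal estimation depends on the loss probability but not on the delays [4]. For non-linear plants, [5] gives necessary conditions over erasure channels, assuming bounded Jacobians and memoryless controllers. The entropy bounds of [6] concern channel capacity, and [7] bounds disturbance attenuation under input delay. Critical growth exponents are known in adaptive control [8]–[10], where the obstacle is an unknown parameter.

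In the present work we answer the question for fully actuated plants with non-degenerate growth of degree $b$. For i.i.d. networks, the limit for keeping $\mathbf E\{\log(1+|x(k)|)\}$ bounded is

$$
(b-1)\,\mu<1,\qquad \mu=\sum_{j\ge0}\ \prod_{i=0}^{j}\mathbf{Pr}\{\text{delay}>i\},
$$

where a dropout counts as an infinite delay. The number $\mu$ is the mean age of information [11]. For linear-quadratic control, the mean age does not even determine the cost [12]. Here it is the exact limit, over all strategies. To our knowledge, no such threshold was known for super-linear plants over random networks. We also show that the standard buffer loses a factor of exactly two in the worst case.

The proofs bound the logarithm of the state, from above and from below, by one scalar linear recursion driven by the network. Working with logarithms follows the tradition of [8], [9]. The lower bound uses a Jacobian volume argument, related to that of [6].

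*Notation.* We write $\mathbb N_0=\{0,1,\dots\}$, $|x|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, and $\log^+=\max(\log,0)$. The spectral radius is $\operatorname{sr}(\cdot)$. For a random variable $Z\ge0$, set $\|Z\|_s=(\mathbf E\{Z^s\})^{1/s}$ if $s>0$, and $\|Z\|_0=\exp\mathbf E\{\log Z\}$. The positive constants $c,C$ may change from line to line. They never depend on time, on the strategy, or on the initial condition.

## II. NCS Architecture

The plant of the networked control system (NCS) is

$$
x(k+1)=f(x(k))+u(k)+w(k),\qquad x(0)=\bar x+w(-1), \tag{1}
$$

where $\bar x\in\mathbb R^n$ is arbitrary, $f$ is continuously differentiable and $f(0)=0$. The noise is i.i.d., independent of the network, and has a density bounded by $\bar p\,\langle w\rangle^{-n-1}$. This covers non-degenerate Gaussian noise, and bounded noise with a bounded density.

Fix $\beta>0$ and put $b=1+\beta$. The first assumption is used for sufficiency and the second for necessity.

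**Assumption 1.** $\|Df(x)\|\le C_f\langle x\rangle^\beta$ for all $x$.

**Assumption 2.** Let $J=|\det Df|$. Each point has at most $M<\infty$ preimages under $f$ at which $J\ne0$. Moreover, there are $\eta>0$ and a continuous, radially unbounded, polynomially bounded $W\colon\mathbb R^n\to[1,\infty)$ such that

$$
\int W^{-r}dx<\infty\quad\forall r>1/\beta,\qquad \sup_z\int_{|x-z|\le1}(W/J)^\eta\,dx<\infty. \tag{2}
$$

Thus $W$ is a regularized Jacobian determinant. With $W=\langle x\rangle^{n\beta}$, both assumptions hold for $f(x)=|x|^\beta Ax$ with $A$ invertible, and for every scalar polynomial of degree $b$. They are also typical in higher dimensions.

**Lemma 1.** Let $n\ge1$ and $b\ge2$ be integers. Lebesgue-almost every polynomial map $f\colon\mathbb R^n\to\mathbb R^n$ of degree $b$ with $f(0)=0$ satisfies Assumptions 1 and 2.

*Proof.* See Appendix A.

### 1) Network Effects and Buffering

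We use the network model of [1]. The packet formed at time $k$ reaches the actuator at time $k+\tau(k)$, where $\tau(k)=\infty$ represents a dropout on either link. The newest time stamp available at the actuator is

$$
T(k)=\max\{j\ge0: j+\tau(j)\le k\},
$$

with $T(k)=-1$ if there is none. The *age of information* is $k-T(k)$.

With the *standard buffer* of horizon $N$, packet $k$ is a sequence $u(k;k),\dots,u(k+N-1;k)$. The actuator applies $u(k;T(k))$, or zero if it holds no such entry.

Our impossibility results cover much more. A *strategy* is any rule in which $u(k)$ is a measurable function of

$$
x(0),\dots,x(T(k)),\qquad \tau(0),\dots,\tau(k),\qquad \omega, \tag{3}
$$

where $\omega$ is an independent random seed. The rule may depend on $\bar x$ and on all distributions. This includes acknowledgments, arbitrary coding, and unlimited computation at the actuator.

### 2) Sequence-Based Controller

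A delayed packet must account for the inputs applied while it travels. This is the issue of prediction consistency [13]. We handle it by sending one tentative input for each arrival pattern, in the spirit of scenario-tree predictive control [14].

Divide time into blocks $\{t,\dots,t+N-1\}$, where $t$ is a multiple of $N$. Within a block, the *tree controller* implements the following rule. If $T(k)<t$, then $u(k)=0$. Otherwise, with $T=T(k)$,

$$
u(k)=-f(\hat x(k)),\qquad \hat x(T)=x(T),\quad \hat x(j+1)=f(\hat x(j))+u(j), \tag{4}
$$

where the $u(j)$ are the inputs actually applied.

No acknowledgments are needed for this. Put $h(j)=\max\{T(j),t-1\}$. Packet $T$ lists the value (4) for every possible history $(h(t),\dots,h(k))$ with $h(k)=T$. The inputs required in (4) are zeros or entries indexed by prefixes of that history, and the controller has already computed them. Histories are non-decreasing, so a packet has at most $\binom{2N+1}{N}\le4^N$ entries. The actuator records its history and looks up the entry. It needs no plant model.

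**Remark 1.** The proof of [1, Lemma 3] equates the state with its nominal prediction, which can fail under delays. Take $x(k+1)=2x(k)+u(k)$ with nominal feedback $-2x$, $\tau\equiv1$ and $N=2$. The controller of [1] then applies only zeros, although the stability condition of [1, Theorem 1] is met. That theorem therefore does not hold as stated, and we do not use it.

## III. NCS Design Model

For $0\le j<l$, let $\chi(j,l)$ be the indicator of $\{T(l-1)<j\}$. It equals one when none of the packets $j,\dots,l-1$ has arrived by time $l-1$. Define

$$
Z_\beta(i,i)=1,\qquad Z_\beta(i,l)=\beta\sum_{j=i}^{l-1}Z_\beta(i,j)\,\chi(j,l). \tag{5}
$$

We drop the subscript when it is $\beta$. Informally, every state not yet reported to the actuator multiplies the prediction error by about $|x|^\beta$, and (5) is the logarithm of this relation.

Expanding (5) shows that $Z(i,l)$ is the sum of $\beta^r$ over all chains $i=j_0<\dots<j_r=l$ with every $\chi(j_{m-1},j_m)=1$. Hence $Z(i,l)$ depends only on $\tau(i),\dots,\tau(l-1)$, and

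$$
Z(i,l)\le b^{\,l-i},\qquad Z(i,l)\ge Z(i,j)Z(j,l)\quad(i\le j\le l). \tag{6}
$$

By induction, the solution of $Y(l)=\beta\sum_{j=t}^{l-1}\chi(j,l)Y(j)+\xi(l)$, $l>t$, is

$$
Y(l)=Z(t,l)Y(t)+\sum_{i=t+1}^{l}Z(i,l)\,\xi(i). \tag{7}
$$

The coefficients are non-negative, so the same implication holds for inequalities in either direction.

Put $V(k)=\log\langle x(k)\rangle$ and $y(k)=\log W(x(k))$. Note that $y(k)\le C(1+V(k))$. The next two lemmas hold for any network process independent of the noise. In both, $\Xi(t)\ge0$ is a random variable with $\mathbf E\{\Xi(t)^s\}\le C_s$ for every $s>0$, uniformly in $t$, $\bar x$ and the strategy.

**Lemma 2.** Suppose that Assumption 2 holds, and fix $N\ge1$ and $\beta'\in(0,\beta)$. Then every strategy satisfies

$$
y(t+N)\ge Z_{\beta'}(t,t+N)\,y(t)-\Xi(t),\qquad t\in\mathbb N_0.
$$

*Proof.* See Appendix B.

**Lemma 3.** Suppose that Assumption 1 holds. Under the tree controller, at every block start $t$,

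$$
V(t+j)\le (b/\beta)\,Z(t,t+j)\,V(t)+\Xi(t),\qquad 1\le j\le N.
$$

*Proof.* See Appendix C.

## IV. The i.i.d. Case

**Assumption 3.** The delays $\tau(k)$ are i.i.d., with $\mathbf{Pr}\{\tau=\infty\}<1$.

Define

$$
\pi_j=\prod_{i=0}^j\mathbf{Pr}\{\tau>i\},\qquad \mu=\sum_{j\ge0}\pi_j .
$$

The $\pi_j$ decay exponentially, and $\mathbf E\{\chi(j,l)\}=\pi_{l-1-j}$. In particular, $\mu=\lim_k\mathbf E\{k-T(k)\}$ is the mean age.

By (6) and independence, $\log\|Z(0,N)\|_s$ is superadditive in $N$. Fekete's lemma gives, for $s\ge0$,

$$
\Lambda_s(\beta)=\lim_{N\to\infty}\tfrac1N\log\|Z(0,N)\|_s=\sup_{N\ge1}\tfrac1N\log\|Z(0,N)\|_s .
$$

**Lemma 4.** Suppose that Assumption 3 holds. For each $s\ge0$ there is a $\beta_s\in(0,\infty]$, depending only on the network, such that $\Lambda_s(\beta)<0$ for $\beta<\beta_s$ and $\Lambda_s(\beta)>0$ for $\beta>\beta_s$. Furthermore:

(a) $\beta_1=1/\mu$.

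(b) If $\mathbf{Pr}\{\tau=0\}>0$, then $\beta_0=\infty$. Otherwise $\beta_0\le1$, and the inequality is strict unless $\tau\equiv1$.

(c) If $p=\mathbf{Pr}\{\tau=\infty\}>0$ and $s>0$, then $\beta_s\le p^{-1/s}-1$.

*Proof.* See Appendix D.

**Example 1.** Let packets be lost with probability $p$ and otherwise take one step. Then $\beta_1=1-p$. For $l\ge1$, the ratio $Z(0,l+1)/Z(0,l)$ equals $\beta$ if packet $l-1$ arrives and $1+\beta$ if it does not. Hence $\beta_0$ solves $\beta^{1-p}(1+\beta)^p=1$.

## V. Stability Analysis

**Definition 1.** For $s>0$, the NCS is *$s$-stable* if $\sup_k\mathbf E\{V(k)^s\}<\infty$ for every $\bar x$. For $s=1$ we call it *log-stable*. It is *bounded in probability* if $\sup_k\mathbf{Pr}\{|x(k)|>R\}\to0$ as $R\to\infty$, for every $\bar x$.

Boundedness in probability means that $\mathbf E\{\varphi(|x(k)|)\}$ is bounded for some $\varphi\in\mathscr K_\infty$. It is the counterpart, under persistent noise, of the notion used in [1].

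Our main result is the following.

**Theorem 1.** Suppose that Assumption 3 holds.

(a) Under Assumption 1, if $(b-1)\mu<1$, then the tree controller is log-stable for all sufficiently large $N$.

(b) Under Assumption 2, if $(b-1)\mu>1$, then no strategy is log-stable. Indeed, for all sufficiently large $|\bar x|$ and every strategy, $\mathbf E\{V(k)\}$ grows at least exponentially along an arithmetic progression of times.

By Lemma 4(a), this is the case $s=1$ of the next theorem.

**Theorem 2.** Suppose that Assumption 3 holds, and let $s\ge0$.

(a) Under Assumption 1, if $\beta<\beta_s$, then for all sufficiently large $N$ the tree controller is $s$-stable ($s>0$) or bounded in probability ($s=0$).

(b) Under Assumption 2, if $s>0$ and $\beta>\beta_s$, then there is an $N$ such that $\mathbf E\{V(mN)^s\}$ grows at least exponentially in $m$, for every strategy and all sufficiently large $|\bar x|$.

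(c) Under Assumption 2, if $\beta>\beta_0$, then there is an $N$ such that $|x(mN)|$ grows at least doubly exponentially in $m$ with a probability that tends to one as $|\bar x|\to\infty$, uniformly over strategies.

*Proof.* See Appendix E.

**Remark 2.** Logarithmic moments are the appropriate scale. If dropouts have positive probability, then $\beta_s\to0$ as $s\to\infty$ by Lemma 4(c). So, under Assumption 2, no strategy bounds any moment $\mathbf E\{|x(k)|^\varepsilon\}$, $\varepsilon>0$, for all $\bar x$.

For typical polynomial plants of degree at least three, full actuation is necessary. We obtain the following classification.

**Corollary 1.** Fix integers $n\ge1$, $b\ge2$ and a matrix $B$, and suppose that Assumption 3 holds. For almost every $f$ as in Lemma 1, the plant $x(k+1)=f(x(k))+Bu(k)+w(k)$ has these properties.

(a) If $\operatorname{rank}B=n$, then it can be made log-stable when $(b-1)\mu<1$, and cannot when $(b-1)\mu>1$.

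(b) If $\operatorname{rank}B=n$, then it can be kept bounded in probability if and only if $\mathbf{Pr}\{\tau=0\}>0$, leaving aside the case $b=2$, $\tau\equiv1$.

(c) If $\operatorname{rank}B<n$ and $b\ge3$, then it cannot be kept bounded in probability, even when $\tau\equiv0$.

*Proof.* See Appendix F.

Tree packets can be large, so we next ask what the standard buffer achieves. Let $N=\lceil1/\beta\rceil$. The controller divides time into blocks with i.i.d. lengths $L\in\{1,\dots,N\}$, drawn according to

$$
\mathbf{Pr}\{L=i\}\ \propto\ 1-\beta(N-i). \tag{8}
$$

At a time $k$ in a block whose last instant is $k'$, it sends

$$
u(k';k)=-f^{\,k'-k+1}(x(k)),\qquad u(j;k)=0\quad(j\ne k'), \tag{9}
$$

where $f^{\,i}$ is the $i$th iterate. This controller uses neither acknowledgments nor network statistics. The actuator need not know the blocks.

**Theorem 3.**

(a) Under Assumptions 1 and 3, the controller (8), (9) with the standard buffer is log-stable whenever $(b-1)\mu<1/2$.

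(b) Let $n=1$ and $f(x)=|x|^\beta x$ with $\beta>1$. Let the delays be i.i.d. in $\{0,1\}$, so that $\mu=\mathbf{Pr}\{\tau=1\}$. If $b\mu>1$, then no controller with the standard buffer is log-stable. This holds for any horizon, even if packet $k$ may depend on $x(0),\dots,x(k)$, on $\tau(0),\dots,\tau(k-1)$ and on $\omega$.

Since $\beta/b\to1/2$ as $\beta\downarrow1$, the constant $1/2$ in (a) cannot be increased.

*Proof.* See Appendix G.

Finally, we turn to correlated networks, which [1] proposes as future work. As in [15], let $\sigma(k)$ be a stationary, irreducible, finite Markov chain with transition matrix $P$. Given the chain, the delays are independent, and the law of $\tau(k)$ depends only on $\sigma(k)$. Assume that $\mathbf{Pr}\{\tau=\infty\}<1$. Let $D_i$ be the diagonal matrix with entries $\mathbf{Pr}\{\tau(k)>i\mid\sigma(k)\}$, and define

$$
\Pi_j=D_jP\,D_{j-1}P\cdots D_0P,\qquad \Theta=\sum_{j\ge0}\Pi_j .
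$$

**Theorem 4.** Consider this Markov-modulated network. Under Assumption 1, if $(b-1)\operatorname{sr}(\Theta)<1$, then the tree controller is log-stable for all sufficiently large $N$. Under Assumption 2, if $(b-1)\operatorname{sr}(\Theta)>1$, then no strategy is log-stable, even if $u(k)$ may also depend on $\sigma(0),\dots,\sigma(k)$.

*Proof.* See Appendix H.

## VI. Case Study

Consider $f(x)=|x|^{b-1}x$ and the network used in the simulation study of [1]. There, $\mathbf{Pr}\{\tau>i\}$ equals $0.82,\ 0.595,\ 0.37,\ 0.28,\ 0.19$ for $i=0,\dots,4$, and $0.145$ for $i\ge5$. This gives $\mu\approx1.550$.

By Theorem 1, the critical degree for log-stability is $1+1/\mu\approx1.645$. By Theorem 3, the standard buffer handles every $b<1.322$. One extra step of delay on every packet raises $\mu$ by one and lowers the critical degree to about $1.392$, although the loss probability is unchanged.

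For comparison, take the noise-free condition of [1] with $V(x)=\log(1+|x|)$, nominal feedback $-f(x)$ and $N\ge6$. It reads $0.145\,b<1$, or $b<6.89$. For these plants, such a condition cannot be carried over to log-stability under noise, by any controller.

For the cubic plant with delays in $\{0,1\}$, the critical probability of a late packet is $1/2$ over all strategies. With the standard buffer it is $1/3$, by Theorem 3(b) and the fact that (9) with $N=1$ has mean gain $b\mu$ (Appendix G).

## VII. Conclusions

For fully actuated, noisy plants with non-degenerate growth of degree $b$, an i.i.d. network supports log-stability when its mean age is below $1/(b-1)$, and does not when it is above. Acknowledgments do not move this threshold. Restricting the actuator to the standard buffer reduces it by at most one half, and that loss is approached.

We have not decided the equality cases, or the exact threshold of the standard buffer for a general plant and network. Underactuated plants with special structure also remain open.

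## Appendix

### A. Proof of Lemma 1

Assumption 1 is immediate, and Bézout's theorem gives $M\le b^n$.

*The local condition in (2).* For a non-zero polynomial $Q$ of degree at most $m$, let $\widetilde Q=1+\sum_{|\alpha|\le m}|\partial^\alpha Q|$. The Remez-type inequality of [16] gives, for every unit ball $\mathcal B$ and $v>0$,

$$
\operatorname{vol}\{x\in\mathcal B:|Q(x)|\le v\sup\nolimits_{\mathcal B}|Q|\}\le C_{n,m}\,v^{1/m}.
$$

Some derivative of $Q$ is a non-zero constant. Together with the equivalence of norms on polynomials of degree at most $m$, this gives $\sup_{\mathcal B}\widetilde Q\le C\sup_{\mathcal B}|Q|$, with $C$ independent of $\mathcal B$. Hence

$$
\sup_{\mathcal B}\int_{\mathcal B}(\widetilde Q/|Q|)^\eta\,dx<\infty\qquad(0<\eta<1/m). \tag{10}
$$

We take $Q=\det Df$, $m=n\beta$ and $W=\widetilde Q$, which is polynomially bounded.

*Growth of $W$.* The derivatives of $Q$ of order $m-1$ are affine functions. If their linear parts span the dual of $\mathbb R^n$, then $Q\neq0$ and $W\ge c\langle x\rangle$. This rank condition fails only on an algebraic set of coefficients. That set is proper, because the condition holds for $f=(x_1^b,\dots,x_n^b)$.

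*Integrability.* Give $f$ independent standard Gaussian coefficients. The rows of $Df(x)$ are then i.i.d. centered Gaussian vectors with covariance

$$
\Sigma(x)=\sum_{1\le|\alpha|\le b}\nabla x^\alpha(\nabla x^\alpha)^T .
$$

Keeping only the linear monomials gives $\det\Sigma\ge1$. Keeping only the monomials $x_i^\beta x_j$, $j=1,\dots,n$, gives $\det\Sigma\ge b^2x_i^{2n\beta}$ for each $i$. Thus $\det\Sigma(x)\ge c\langle x\rangle^{2n\beta}$.

The variable $|Q(x)|/\sqrt{\det\Sigma(x)}$ is distributed as a product of independent chi variables with $1,\dots,n$ degrees of freedom. Therefore $\mathbf E\{|Q(x)|^{-\gamma}\}\le C\langle x\rangle^{-\gamma n\beta}$ for $0<\gamma<1$. By Tonelli's theorem, almost every $f$ satisfies

$$
\int|Q|^{-\gamma}\langle x\rangle^{-\delta}dx<\infty
$$

for all rational $\gamma\in(0,1)$ and $\delta>0$ with $\gamma n\beta+\delta>n$.

Given $r>1/\beta$, choose a rational $\delta\in(0,r-1/\beta)$. Then choose a rational $\gamma<1/\beta\le1$ with $\gamma n\beta+\delta>n$. The bound $W^{-r}\le C|Q|^{-\gamma}\langle x\rangle^{-\delta}$ completes the proof. ∎

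### B. Proof of Lemma 2

For every $j$, the vector $x(j)-w(j-1)$ is independent of $w(j-1)$. Cover $\mathbb R^n$ by unit balls centered on a lattice. The suprema of the noise density over these balls are summable, so (2) gives

$$
\mathbf E\{(W/J)^\eta(x(j))\}\le C. \tag{11}
$$

In particular, $J(x(j))>0$ almost surely.

Fix the network realization and $\omega$. For $t<l\le t+N$, put $m=\max\{t,T(l-1)+1\}$. For $t\le j<l$, we have $\chi(j,l)=1$ exactly when $j\ge m$.

Suppose that $m<l$, and fix also all noise values except $w(m-1)$. This determines $x(0),\dots,x(m-1)$. Since $T(j)\le m-1$ for $j\le l-1$, by (3) it also determines all inputs up to time $l-1$.

Consequently, $x(m)$ has a conditional density bounded by $\bar p$, and $x(l)=\Phi(x(m))$. Here $\Phi$ is a composition of $l-m$ maps of the form $f+\text{constant}$. Its absolute Jacobian determinant is $\prod_{j=m}^{l-1}J(x(j))$, and each point has at most $M^N$ regular preimages. Define

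$$
X_l=W(x(l))^{-1/\beta'}\prod_{j=m}^{l-1}J(x(j)).
$$

The area formula bounds the conditional expectation of $X_l$ by $\bar p\,M^N\int W^{-1/\beta'}dx$, which is finite by (2). If $m=l$, set $X_l=1$. In either case $\mathbf E\{X_l\}\le C$.

Taking logarithms, or using $y(l)\ge0$ when $m=l$, we obtain

$$
y(l)\ge\beta'\sum_{j=t}^{l-1}\chi(j,l)\,y(j)-\xi(l),
$$

where

$$
\xi(l)=\beta'\log^+X_l+\beta'\sum_{j=t}^{l-1}\log^+\frac{W}{J}(x(j)).
$$

By (11) and the bound on $\mathbf E\{X_l\}$, all moments of $\xi(l)$ are uniformly bounded. Now (6) and (7) give the claim, with $\Xi(t)=b^N\sum_{l=t+1}^{t+N}\xi(l)$. ∎

### C. Proof of Lemma 3

Let

$$
\nu=\log(1+2^\beta C_f)+\max_{t\le j<t+N}\log\langle w(j)\rangle .
$$

All moments of $\nu$ are finite. We first record two one-step bounds for $j$ in the block.

If $u(j)=0$, then $|f(x)|\le C_f\langle x\rangle^b$ gives

$$
V(j+1)\le V(j)+\beta V(j)+\nu. \tag{12}
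$$

Next, let $e(j)=x(j)-\hat x(j)$ be the error of the predictor (4) started at time $T$. Then $e(T+1)=w(T)$ and $e(j+1)=f(x(j))-f(\hat x(j))+w(j)$. Suppose that $V(j)\le Y$ and $\log\langle e(j)\rangle\le Y$. Every point $z$ between $x(j)$ and $\hat x(j)$ then has $\langle z\rangle\le2\exp Y$, so Assumption 1 gives

$$
\log\langle e(j+1)\rangle\le\log\langle e(j)\rangle+\beta Y+\nu. \tag{13}
$$

Now define $Y(t)=V(t)$ and, for $t<l\le t+N$,

$$
Y(l)=\chi(t,l)V(t)+\beta\sum_{j=t}^{l-1}\chi(j,l)Y(j)+N\nu .
$$

We prove by induction that $V(l)\le Y(l)$. Suppose that this holds up to time $k$, and let $T=T(k)$.

If $T<t$, then all inputs in the block have so far been zero, and $\chi(j,k+1)=1$ for $t\le j\le k$. Summing (12) gives $V(k+1)\le Y(k+1)$.

If $T\ge t$, we claim that for $T<j\le k+1$,

$$
\log\langle e(j)\rangle\le\beta\sum_{i=T+1}^{j-1}Y(i)+(j-T)\nu\le Y(j). \tag{14}
$$

The second inequality holds because $T(j-1)\le T$, so that $\chi(i,j)=1$ for $T<i<j$. The first holds for $j=T+1$, and (13) with $Y=Y(j)$ carries it from $j$ to $j+1$. Since (4) makes $\hat x(k+1)=0$, we have $e(k+1)=x(k+1)$. This completes the induction.

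Splitting chains at their first link gives $\sum_{i=t+1}^{l}\chi(t,i)Z(i,l)=Z(t,l)/\beta$. Hence (6) and (7) yield

$$
Y(l)\le(1+1/\beta)\,Z(t,l)V(t)+N^2b^N\nu . \qquad ∎
$$

### D. Proof of Lemma 4

If $\tau(N-1)=0$, then $Z(0,N)=0$. So $\Lambda_s\equiv-\infty$ and $\beta_s=\infty$ when $\tau\equiv0$, and also when $s=0$ and $\mathbf{Pr}\{\tau=0\}>0$. In all other cases $\|Z(0,1)\|_s>0$, and $\Lambda_s$ is finite.

The variable $Z(0,N)$ is a polynomial in $\beta$ with non-negative coefficients. By Hölder's inequality, $\log\|Z(0,N)\|_s$ is convex and non-decreasing in $\log\beta$, and so is $\Lambda_s$.

The factors $Z(0,j)$ and $\chi(j,N)$ in (5) depend on disjoint sets of packets, so they are independent. For $s\ge1$, Minkowski's inequality gives

$$
\|Z(0,N)\|_s\le\beta\sum_{j=0}^{N-1}\|Z(0,j)\|_s\,\pi_{N-1-j}^{1/s}, \tag{15}
$$

with equality for $s=1$. As the $\pi_j$ decay exponentially, (15) shows that $\Lambda_s<0$ for small $\beta$. The same follows for $s<1$, since then $\Lambda_s\le\Lambda_1$. A convex non-decreasing function that takes a negative value has at most one zero. This gives $\beta_s$.

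(a) The equality in (15) yields

$$
\sum_{N\ge0}\mathbf E\{Z(0,N)\}\zeta^N=\sum_{r\ge0}\Big(\beta\sum_{j\ge0}\pi_j\zeta^{j+1}\Big)^r .
$$

The radius of convergence exceeds one exactly when $\beta\mu<1$.

(b) Suppose that $\tau\ge1$ almost surely. Then $Z(0,N)\ge\beta^N$, so $\beta_0\le1$. At $\beta=1$ we have $Z(0,2)=1+\chi(0,2)$. Hence $\Lambda_0(1)>0$ unless $\tau\equiv1$, and $\beta_0<1$ follows by continuity.

(c) With probability $p^N$, the first $N$ packets are all lost, and then $Z(0,N)=\beta b^{N-1}$. Thus $\Lambda_s\ge s^{-1}\log p+\log b$. ∎

### E. Proof of Theorem 2

By (3), the state $x(t)$ is independent of $Z(t,t+N)$. For $s,\varepsilon>0$ we use the inequality $(v+v')^s\le(1+\varepsilon)v^s+Cv'^s$, valid for $v,v'\ge0$.

(a) Let $s>0$. For large $N$, we have $\|(b/\beta)Z(0,N)\|_s<1$. With $\varepsilon$ small, Lemma 3 gives

$$
\mathbf E\{V(t+N)^s\}\le g\,\mathbf E\{V(t)^s\}+C,\qquad g<1,
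$$

at all block starts. Lemma 3 and (6) then bound the intermediate times.

If $s=0$, then $\|(b/\beta)Z(0,N)\|_0<1$ for large $N$. This variable is bounded, so the inequality persists for some small positive $s$. The NCS is then $s$-stable, and hence bounded in probability.

(b) Choose $\beta'\in(\beta_s,\beta)$ and $N$ with $\|Z_{\beta'}(0,N)\|_s>1$. With $\varepsilon$ small, Lemma 2 gives

$$
\mathbf E\{y(t+N)^s\}\ge g\,\mathbf E\{y(t)^s\}-C,\qquad g>1.
$$

Since $W$ is radially unbounded, $\mathbf E\{y(0)^s\}>C/(g-1)$ for large $|\bar x|$. Then $\mathbf E\{y(mN)^s\}$ grows at least exponentially, and $y\le C(1+V)$ gives the claim.

(c) Choose $\beta'\in(\beta_0,\beta)$, $N$ and $\lambda$ such that $\mathbf E\{\log Z_{\beta'}(0,N)\}>\lambda>0$. Put $S_m=\prod_{i<m}Z_{\beta'}(iN,(i+1)N)$. By the strong law of large numbers, $S_*=\inf_mS_m\exp(-\lambda m)$ is positive almost surely. Its law does not depend on the strategy or on $\bar x$. Iterating Lemma 2 gives

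$$
y(mN)\ge S_m\,(y(0)-R),\qquad R=S_*^{-1}\sum_{i\ge0}\Xi(iN)\exp(-\lambda(i+1)).
$$

The sum has bounded mean, so $R$ is bounded in probability, uniformly in the strategy and in $\bar x$. Meanwhile, $y(0)\to\infty$ in probability as $|\bar x|\to\infty$. With probability tending to one, therefore, $y(mN)\ge S_*\exp(\lambda m)$ for all $m$. ∎

### F. Proof of Corollary 1

Parts (a) and (b) follow from Lemmas 1 and 4 and Theorem 2, since $Bu$ ranges over $\mathbb R^n$ and $\beta=b-1\ge1$.

For (c), take a unit vector $v$ with $v^TB=0$, and let $Q=v^Tf$. For almost every $f$, the gradient of the top-degree part of $Q$ vanishes only at the origin. Hence $\widetilde Q\ge c\langle x\rangle^\beta$.

Whatever the input, $|x(k+1)-w(k)|\ge|Q(x(k))|$. It follows that

$$
V(k+1)\ge\beta V(k)-C-\log\langle w(k)\rangle-\log\frac{\widetilde Q}{|Q|}(x(k)).
$$

The subtracted terms have bounded mean, by (10) and the argument for (11). Since $\beta\ge2$, the proof of Theorem 2(c) applies with $S_m=\beta^m$. ∎

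### G. Proof of Theorem 3

(a) Consider a block that starts at $t$ and has length $L$, with $\nu$ as in Appendix C. Every packet has its only non-zero entry at the end of its own block. So the applied inputs vanish at times $t,\dots,t+L-2$. At time $k'=t+L-1$, the input is (4) if $T(k')\ge t$, and zero otherwise.

Put $Y(t)=V(t)$ and $Y(j+1)=bY(j)+\nu$. Then

$$
Y(j)=V(t)+\beta\sum_{i=t}^{j-1}Y(i)+(j-t)\nu .
$$

By (12), $V(j)\le Y(j)$ for $t\le j\le k'$. If $T(k')\ge t$, then (14) holds with these $Y(j)$, by the same induction. If $T(k')<t$, then (12) applies once more. In both cases,

$$
V(t+L)\le\Big[\chi(t,t+L)+\beta\sum_{j=0}^{L-1}b^j\chi(t+j,t+L)\Big]V(t)+C\nu .
$$

Given $L$, the bracket is independent of the past and has mean

$$
G_L=\pi_{L-1}+\beta\sum_{j=0}^{L-1}b^j\pi_{L-1-j}.
$$

Direct substitution gives $G_1=b\pi_0$ and $G_{L+1}-bG_L=b(\pi_L-\pi_{L-1})$. Summing the latter gives $b\pi_i=G_{i+1}-\beta\sum_{L=1}^iG_L$. Summing again, with $c_L=1-\beta(N-L)>0$,

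$$
\sum_{L=1}^Nc_LG_L=b\sum_{i=0}^{N-1}\pi_i\le b\mu .
$$

Since $N\beta\in[1,b)$, we also have

$$
2\beta\sum_{L=1}^Nc_L-b=(N\beta-1)(b-N\beta)\ge0 .
$$

Hence, under (8), $g=\mathbf E\{G_L\}\le2\beta\mu<1$.

Let $a_t=\mathbf E\{V(t);\ t\text{ starts a block}\}$, with $a_t=0$ for $t<0$. For $t\ge1$,

$$
a_t\le\sum_{i=1}^N\mathbf{Pr}\{L=i\}\,G_i\,a_{t-i}+C\le g\max_{1\le i\le N}a_{t-i}+C .
$$

So $a_t$ is bounded, and so is $\mathbf E\{V(k)\}\le b^N\sum_{i=0}^{N-1}a_{k-i}+C$.

(b) For $z,d\in\mathbb R$, let $\psi(z,d)=\mathbf E\{\log\langle f(z+w)+d\rangle\}\ge0$. We need two estimates, uniform in $d$:

$$
\psi(z,d)\ge\beta\log\langle z\rangle-C, \tag{16}
$$

$$
\max\{\psi(z,d),\psi(z',d)\}\ge b\log\langle z\rangle-C\qquad\text{if }|z'|\le|z|/2 . \tag{17}
$$

Both are trivial for $|z|\le1$, so let $|z|>1$. The noise satisfies $\mathbf{Pr}\{|w|>|z|/8\}\le C/|z|$.

On $|w|\le|z|/8$ we have $f'(z+w)\ge c|z|^\beta$. Hence

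$$
\mathbf{Pr}\{|f(z+w)+d|\le|z|^\beta\exp(-r)\}\le C\exp(-r)+C/|z| .
$$

Integrating over $0\le r\le\beta\log|z|$ proves (16).

On the same event, $|f(z+w)|\ge(7|z|/8)^b$ and $|f(z'+w)|\le(5|z|/8)^b$. If $|d|\le(3|z|/4)^b$, then $|f(z+w)+d|\ge c|z|^b$. Otherwise $|f(z'+w)+d|\ge c|z|^b$. This proves (17).

Let $\mathcal F_k$ be generated by $x(0),\dots,x(k)$, $\tau(0),\dots,\tau(k-1)$ and $\omega$. Treating missing entries as zero, define the $\mathcal F_k$-measurable variables

$$
z(k)=f(x(k))+u(k;k-1),\qquad z'(k)=f(x(k))+u(k;k),\qquad d(k)=u(k+1;k).
$$

With probability $\mu$, packet $k$ is late and $x(k+1)=z(k)+w(k)$. Otherwise $x(k+1)=z'(k)+w(k)$. The same entry $d(k)$ must serve in both cases, so

$$
\mathbf E\{\log\langle z(k+1)\rangle\mid\mathcal F_k\}=\mu\,\psi(z(k),d(k))+(1-\mu)\,\psi(z'(k),d(k)).
$$

If $|z'(k)|>|z(k)|/2$, then (16) bounds both values of $\psi$ from below by $\beta\log\langle z(k)\rangle-C$. Otherwise (17) applies, and there are two possibilities. Either the first term alone is at least $b\mu\log\langle z(k)\rangle-C$, or, using (16) for the first term, both values of $\psi$ are again at least $\beta\log\langle z(k)\rangle-C$. Therefore

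$$
\mathbf E\{\log\langle z(k+1)\rangle\}\ge\min\{\beta,b\mu\}\,\mathbf E\{\log\langle z(k)\rangle\}-C .
$$

The factor exceeds one, and $z(0)=f(x(0))$. So this expectation diverges for large $|\bar x|$. Finally, $\mathbf E\{V(k+1)\}\ge\mu\,\mathbf E\{\log\langle z(k)\rangle\}-C$. ∎

### H. Proof of Theorem 4

Choose $i$ with $D_i\ne I$. Irreducibility gives $\operatorname{sr}(D_iP)<1$. Since $D_j\le D_i$ for $j\ge i$, the $\Pi_j$ decay exponentially. Define matrices $H_N$ by

$$
H_N(a,a')=\mathbf E\{Z(0,N);\ \sigma(N)=a'\mid\sigma(0)=a\}.
$$

The Markov property and (5) give $H_0=I$ and $H_N=\beta\sum_{j<N}H_j\Pi_{N-1-j}$. Thus

$$
\sum_{N\ge0}H_N\zeta^N=\sum_{r\ge0}(\beta\Theta(\zeta))^r,\qquad \Theta(\zeta)=\sum_{j\ge0}\Pi_j\zeta^{j+1}. \tag{18}
$$

Given $\sigma(t)$, the pair $(Z(t,t+N),\sigma(t+N))$ is independent of $x(t)$.

If $\beta\operatorname{sr}(\Theta)<1$, then (18) converges at $\zeta=1$, so $H_N\to0$. For large $N$, all row sums of $(b/\beta)H_N$ are below one. Lemma 3 then gives log-stability, as in Appendix E.

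If $\beta\operatorname{sr}(\Theta)>1$, choose $\beta'<\beta$ and $\zeta<1$ with $\beta'\operatorname{sr}(\Theta(\zeta))>1$, and form $H_N$ with $\beta'$ in place of $\beta$. For a non-negative matrix with spectral radius above one, the traces of its powers are not summable. So the trace of (18) diverges, and $H_N(a,a)>1$ for some $N\ge1$ and some state $a$.

The proof of Lemma 2 is unchanged if $\sigma$ is included in the network realization. It gives

$$
\mathbf E\{y(t+N);\ \sigma(t+N)=a\}\ge H_N(a,a)\,\mathbf E\{y(t);\ \sigma(t)=a\}-C .
$$

Since $\mathbf{Pr}\{\sigma(0)=a\}>0$, these expectations diverge along $t=mN$ for large $|\bar x|$. Hence $\mathbf E\{V(k)\}$ is unbounded. ∎
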